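# Minimax Regret of Distributionally Robust Online Markov Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Markov games model agents that train in one environment and are deployed in another. We study online learning of robust coarse correlated equilibria (CCE) in $n$-player general-sum linear games with $d$-rectangular total variation uncertainty. Let $H$ be the horizon, $\sigma_i$ the uncertainty level of player $i$, and $L=\min\{H,1/\min_i\sigma_i\}$. Under feature coverage and a vanishing minimal value, Zheng and Lin (2025) proved regret $\tilde O(\sqrt n\,dHL\sqrt K)$ over $K$ episodes and left the optimal horizon dependence open. We show that, once $K$ exceeds a polynomial threshold, the minimax regret is
$$\tilde\Theta\Big(\sqrt{d\,\min\{d,L\}\,L^3K}\Big).$$
The rate depends on $n$ only logarithmically, and it improves the published bounds even for one player. We also determine the optimal dependence on the coverage constant, and the minimax rate without the minimal value assumption. The algorithm is unweighted least squares with added noise, and it accepts any equilibrium solver.

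## 1 Introduction

An equilibrium learned in a simulator can perform poorly when the dynamics change. In a robust Markov game, each player therefore evaluates a policy under the worst kernel near the nominal one. Zheng and Lin (2025) gave the first regret bound for such games with linear features. Two obstacles separate their bound from the optimal rate.

**Equilibria are unstable.** A small change in the payoffs can change the equilibrium values by a constant (Xie et al. 2020). The estimated values depend on the data and need not approach any fixed function. A union bound over all candidate value functions costs a factor $\sqrt{nd}$.

**The data come from another policy.** Sharp horizon bounds use the law of total variance, which controls a value function along its own policy. In a game, the data were collected under an earlier equilibrium that may be unrelated to the new one. The usual variance-weighted analysis relies on monotone value estimates, which general-sum games lack. We therefore ask:

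> *What is the minimax regret of online robust linear Markov games, and do additional players increase it?*

**Our main contributions**

- We prove regret $\tilde O(\sqrt{D\min\{D,L\}L^3K})$ for large $K$, where $D$ is a coverage constant that is of order $d$ in earlier work. For every $K$, the bound holds with an extra factor $\sqrt L$. Without the minimal value assumption, the large-$K$ rate grows by a factor $H/L$.
- We prove matching lower bounds with and without that assumption, using a single active player.
- We remove both obstacles. Lemma B.2 shows that, with added noise, all steps of backward induction can share the same trajectories at no leading-order cost. Lemma B.3 shows that coverage transfers the law of total variance to an arbitrary behavior policy.

## 2 Related work

### 2.1 Robust online linear MDPs

With coverage and a fail state, Liu and Xu (2024) obtained regret $\tilde O(d^2H^2\sqrt K)$. Liu, Wang and Xu (2024) improved this to $\tilde O(dHL\sqrt K)$ for large $K$ by variance weighting. They also stated a lower bound $\Omega(d\sqrt H L\sqrt K)$, which we discuss in Section 5. The minimal value assumption is due to Lu et al. (2024).

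### 2.2 Robust Markov games

The closest work is Zheng and Lin (2025), whose model and regret we use. Gai and Shi (2026) study per-agent features and a different uncertainty set, with an online protocol that samples from non-nominal kernels. Ghosh, Atia and Wang (2026) treat general function classes through a decoupling coefficient. Zhou and Wei (2026) treat robust zero-sum games.

### 2.3 Online linear Markov games

Xie et al. (2020) introduced the discretized equilibrium solver used by Zheng and Lin. Nearly optimal rates are known for non-robust zero-sum games, offline (Xiong et al. 2023) and online (arXiv:2612.45316). Xiong et al. handle the dependence between steps through a reference value function. This relies on the game having a unique value.

Adding noise to permit data reuse is an idea from adaptive data analysis (Dwork et al. 2015). We analyze it by Lindeberg replacement with a soft maximum, as in Chatterjee (2005). Our variance lemma builds on the total variance argument of Azar, Munos and Kappen (2013) and on Doob's upcrossing argument.

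**Notation.** We write $\mu f=\int f\,d\mu$ and $[f]_\alpha=\min\{f,\alpha\}$. The $j$th basis vector is $\mathbf 1_j$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

## 3 Preliminaries

### 3.1 Distributionally robust Markov game

There are $n$ players with finite action sets, a measurable state space $\mathcal S$, and known rewards $r_{i,h}(s,a)\in[0,1]$, where $a$ is the joint action. A policy is a Markov, possibly correlated, joint policy. In episode $k$, the initial state $s_1^k$ is drawn independently from a fixed law. The learner then runs a policy $\pi^k$ under the nominal kernel $P$.

### 3.2 $d$-Rectangular robust linear Markov game

A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$, and
$$P_h(\cdot\mid s,a)=\sum_{j=1}^d\phi_j(s,a)\,\mu_{h,j}$$
for unknown probability measures $\mu_{h,j}$, called factors. The adversary of player $i$ may move each factor by $\sigma_i\in[0,1]$ in total variation, separately at each $(h,s,a)$.

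**Robust value function and Bellman equation.** The worst-case value satisfies $V^\pi_{i,H+1}=0$ and (Iyengar 2005; Liu and Xu 2024)
$$V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}\Big[r_{i,h}(s,a)+\sum_j\phi_j(s,a)\inf_{\mathrm{TV}(\mu,\mu_{h,j})\le\sigma_i}\mu V^\pi_{i,h+1}\Big].\tag{1}$$
The best-response value $V^{\star,\pi_{-i}}_{i,h}$ satisfies the same recursion, with player $i$ maximizing against $\pi_{-i,h}(s)$.

For bounded $f\ge0$, define
$$\rho_\sigma(\mu,f)=\max_{\alpha\ge0}\{\mu[f]_\alpha-\sigma\alpha\}=\int_0^\infty(\mu(f>t)-\sigma)_+\,dt .$$
Total variation duality (Iyengar 2005; Liu and Xu 2024) states that, for bounded $V$,
$$\inf_{\mathrm{TV}(\mu',\mu)\le\sigma}\mu'V=\inf V+\rho_\sigma(\mu,V-\inf V).\tag{2}$$
The integral form shows that $\rho_\sigma$ is monotone in $f$ and that, for $c\ge0$,
$$\rho_\sigma(\mu,f+c)=\rho_\sigma(\mu,f)+(1-\sigma)c,\qquad \mu f-\sigma\|f\|_\infty\le\rho_\sigma(\mu,f)\le(1-\sigma)\mu f.\tag{3}$$

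**Solution concept and optimality.** The *gap* of $\pi$ is $\sup_{i,s}[V^{\star,\pi_{-i}}_{i,1}(s)-V^\pi_{i,1}(s)]$. A policy with gap at most $\epsilon$ is an $\epsilon$-approximate robust CCE. The regret is
$$\mathrm{Regret}(K)=\max_i\sum_{k=1}^K\Big[V^{\star,\pi^k_{-i}}_{i,1}(s_1^k)-V^{\pi^k}_{i,1}(s_1^k)\Big].$$

## 4 Distributionally robust Markov game with linear function approximation

### 4.1 Coverage and vanishing minimal value

Write $\phi_h=\phi(s_h,a_h)$ and $\Sigma_h^\pi=\mathbb E_\pi[\phi_h\phi_h^\top]$, under the nominal kernel.

**Assumption 4.1 (Coverage).** For a known $D$, we have $\|u\|_\infty^2\le D\,u^\top\Sigma^\pi_hu$ for all $\pi$, $h$ and $u\in\mathbb R^d$.

Equivalently, the diagonal entries of $(\Sigma_h^\pi)^{-1}$ are at most $D$. Since features lie in the simplex, it follows that
$$\mathbb E_\pi[\phi_{h,j}]\ge1/D,\qquad |\mathbf 1_j^\top(\Sigma^\pi_h)^{-1}\phi|\le D,\qquad \phi^\top(\Sigma_h^\pi)^{-1}\phi\le D.\tag{4}$$

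The single-agent works above assume $\Sigma^\pi_h\succeq(c/d)I$, which gives $D=d/c$. The proof of Corollary 5.3 of Zheng and Lin uses their feature conditions to show that, at each step, any $d$ episodes satisfy $\sum\phi\phi^\top\succeq cI$ almost surely. Taking expectations gives $D=d/c$ again.

**Assumption 4.2 (Vanishing minimal value; optional).** We have $\inf_sV^\pi_{i,h}(s)=0$ for all $i,h,\pi$.

### 4.2 Distributionally robust perturbed least squares iteration

Set
$$T=\begin{cases}\min\{H,\lceil L\log(3KL)\rceil\}&\text{if Assumption 4.2 is imposed,}\\ H&\text{otherwise.}\end{cases}$$
In both cases $T\ge L$. For a confidence level $\delta\in(0,1)$, set
$$B=DL\min\{D,L\},\qquad \iota=\log\frac{16ndDHK}{\delta},\qquad N_0=2^{14}(ndT)^4\max\{D,L\}^3\iota^3 .$$

**Training process.** Epoch $\kappa=0,1,\dots$ runs one policy for $2^\kappa$ episodes, until $K$ episodes have been played. Epoch $0$ uses the uniform policy. Each later policy is computed from the preceding epoch alone.

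**Algorithm 1 (DR-PLSI, update after epoch $\kappa$).**

1. If $2^\kappa\ge N_0$, every step uses all $N=2^\kappa$ episodes. Otherwise, each step $h\le T$ receives its own block of $N=\lfloor2^\kappa/T\rfloor$ episodes. If $N=0$, keep the old policy.
2. Set $\tau=\sqrt{B/N}$, $G=N^{-1}\mathbb Z\cap[0,2L]$ and $f_{i,T+1}=0$.
3. For $h=T,\dots,1$, with sums over the episodes assigned to step $h$:
   - Let $\Lambda_h=\sum_k\phi_h^k(\phi^k_h)^\top$. For each $i$ and $\alpha\in G$, compute
   $$\hat\nu_{i,h}(\alpha)=\Lambda_h^{\dagger}\sum_k\phi_h^k\,[f_{i,h+1}]_\alpha(s^k_{h+1}).$$
   - Draw independent standard logistic variables $\zeta_{i,h,j}$ and set
   $$y_{i,h,j}=\tau\log\sum_{\alpha\in G}\exp\Big(\frac{\hat\nu_{i,h,j}(\alpha)-\sigma_i\alpha}{\tau}\Big)+\tau\zeta_{i,h,j}.$$
   - Clip $y_{i,h,j}$ to $[0,\ell_{i,h}]$, where $\ell_{i,h}=\min\{1/\sigma_i,T-h\}$. Round down to $G$ to obtain $\hat w_{i,h,j}$.
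   - Let $\hat Q_{i,h}=r_{i,h}+\phi^\top\hat w_{i,h}$. Choose a CCE $\pi_h(s)$ of $(\hat Q_{i,h}(s,\cdot))_{i\le n}$ by any fixed measurable rule.
   - Set $\hat V_{i,h}=\mathbb E_{\pi_h}\hat Q_{i,h}$ and $f_{i,h}=\hat V_{i,h}-c_{i,h}$. Here $c_{i,h}=0$ under Assumption 4.2, and $c_{i,h}=\inf_s\hat V_{i,h}(s)$ otherwise.
4. Return $\pi$, with uniform play after step $T$.

By construction, $0\le f_{i,h}\le\ell_{i,h}+1\le2L$ and $\sigma_i\|f_{i,h}\|_\infty\le2$.

**About the perturbation.** Given a trajectory up to $s_{h+1}$, its regression residuals at later steps have mean zero. The noise and the soft maximum make the law of the later estimates a smooth function of these residuals. The transition at step $h$ therefore affects that law only at second order, however discontinuous the equilibrium rule is.

**Computation.** Under Assumption 4.2, stage games are solved only at visited states. Without it, the algorithm also needs an infimum over states.

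## 5 Theoretical results

The proofs are in Appendix B.

**Theorem 5.1 (Upper bound).** Under Assumption 4.1, for every $K$, with probability at least $1-\delta$, DR-PLSI satisfies
$$\mathrm{Regret}(K)\le C\iota^3\,T\sqrt{DL\min\{D,L\}\,\big(K+T\min\{K,N_0\}\big)} .$$

If the equilibrium rule selects Nash equilibria, all policies are product policies and the theorem bounds the Nash regret.

**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $d\ge6$, $D\ge20d$, $\sigma_i=\sigma>0$ for all $i$, and $L\ge32$. For every $K$ and every algorithm, some game satisfying Assumptions 4.1 and 4.2 has
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,L\min\Big\{\sigma LK,\ \sqrt{DL\min\{D,L\}K}\Big\}.$$
If only Assumption 4.1 is required, the leading factor $L$ can be replaced by $H$. The hard games have linear rewards and satisfy $\Sigma^\pi_h\succeq I/D$.

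**Corollary 5.3 (Minimax rate).** In the range of Theorem 5.2, let $K\ge\max\{TN_0,B/(\sigma L)^2\}$, with $\delta=1/K$. Up to logarithms, the minimax expected regret is
$$\sqrt{D\min\{D,L\}L^3K}\quad\text{under Assumptions 4.1 and 4.2,}$$
$$H\sqrt{D\min\{D,L\}LK}\quad\text{under Assumption 4.1 alone.}$$

**Discussion on upper bound.** Take $D\asymp d$ and impose Assumption 4.2. The bound of Zheng and Lin, including the factor $\sqrt n$ in their bonus, is $\tilde O(\sqrt n\,dHL\sqrt K)$. Theorem 5.1 gives at most $\tilde O(dL^2\sqrt K)$ for every $K$. For large $K$, it improves their bound by the factor
$$\sqrt n\cdot\frac H{\sqrt L}\cdot\max\{1,\sqrt{d/L}\}.$$
In particular, it attains the rate $d\sqrt HL\sqrt K$ that they set as a goal. It goes below that rate when $d\gg L$ or $H\gg L$. The lower bound of Liu, Wang and Xu therefore does not hold on the covered class, and linear dependence on $d$ is not optimal there when $d\gg L$.

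**Role of the assumptions.** For $1/H\le\sigma\le1/32$, letting $D$ grow in Theorem 5.2 gives regret $\Omega(LK)$ for every algorithm. Assumption 4.1 thus cannot simply be dropped. Assumption 4.2 is not needed for learnability once coverage holds. Its effect is to shorten the relevant horizon.

## 6 Conclusion

We determined the minimax regret of $d$-rectangular robust linear Markov games under coverage. Up to logarithms and for large $K$, it is the same for one player and for many. Two limitations remain. The threshold $N_0$ is a large polynomial that includes $n$, and below it our bound loses up to $\sqrt T$. Also, like the explicit rates we improve, ours requires coverage by every policy, which excludes tabular features with more than one action.

## Appendix A. Comparison of upper bounds

All rows assume coverage with $D\asymp d$ and omit logarithms. Write $d'=\min\{d,L\}$.

| Result | Players | Vanishing minimal value | Regret |
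|---|---|---|---|
| Liu and Xu | 1 | yes | $d^2H^2\sqrt K$ |
| Liu, Wang and Xu, large $K$ | 1 | yes | $dHL\sqrt K$ |
| Zheng and Lin | $n$ | yes | $\sqrt n\,dHL\sqrt K$ |
| This paper, every $K$ | $n$ | yes | $L^2\sqrt{dd'K}$ |
| This paper, large $K$ (tight) | $n$ | yes | $L^{3/2}\sqrt{dd'K}$ |
| This paper, large $K$ (tight) | $n$ | no | $H\sqrt{dd'LK}$ |

## Appendix B. Proof of main theorems

### B.1 Proof of Theorem 5.1

Fix an update and condition on everything before the epoch that supplies its data. The episodes of that epoch are then i.i.d. under a fixed policy $\pi'$. Write $\Sigma_h=\Sigma_h^{\pi'}$, and let $\pi$ be the returned policy. Define
$$\varepsilon_{i,h}=\max_j\big|\hat w_{i,h,j}-\rho_{\sigma_i}(\mu_{h,j},f_{i,h+1})\big|,\qquad E_i=\sum_{h\le T}\varepsilon_{i,h},$$
$$\mathsf V_h(f)=\sup_{v^\top\Sigma_hv\le1}\mathbb E_{\pi'}\big[(\phi_h^\top v)^2\,\mathrm{Var}_{P_h(\cdot|s_h,a_h)}f\big],\qquad \gamma_{i,h}^2=\tau^2+\frac DN\mathsf V_h(f_{i,h+1}).$$
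Since $f_{i,h+1}\in[0,2L]$, we have $\mathsf V_h(f_{i,h+1})\le L^2$ and $\tau\le\gamma_{i,h}\le L\sqrt{2D/N}$.

For functions $f=(f_h)_{h\le T+1}$, define
$$\mathrm{drift}_\pi(f)=\sum_{h\le T}\sup_s\big|f_h(s)-\mathbb E_{a\sim\pi_h(s)}P_hf_{h+1}(s,a)\big|.$$
We use three lemmas, proved in Appendix C.

**Lemma B.1 (Error propagation).** Every policy has gap at most $T$. The returned policy has gap at most $2\max_iE_i+1/K$, and $\mathrm{drift}_\pi(f_i)\le4T+2E_i$.

**Lemma B.2 (Estimation without covering).** If $N\ge16\iota B$, then with probability at least $1-\delta/K$, we have $\varepsilon_{i,h}\le10\iota\gamma_{i,h}$ for all $i$ and $h\le T$.

**Lemma B.3 (Variance transfer).** Under Assumption 4.1, let $\pi,\pi'$ be any policies and let $f_h:\mathcal S\to[0,2L]$. If $A\ge\max\{2T,\mathrm{drift}_\pi(f)\}$, then
$$\sum_{h\le T}\mathsf V_h(f_{h+1})\le C\iota^4DLA .$$

*Proof of the theorem.* Suppose first that $\tau\le\iota^{-3}$. Then $N\ge\iota^6B\ge16\iota B$, and we work on the event of Lemma B.2. Lemma B.3 is deterministic, so it applies to $f_i$ with $A=4T+2E_i$. Together with $\mathsf V_h\le L^2$, it gives
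$$\frac DN\sum_h\mathsf V_h(f_{i,h+1})\le\frac{\min\{TDL^2,\ C\iota^4D^2L(T+E_i)\}}N\le C\iota^4\tau^2(T+E_i).$$
By Cauchy–Schwarz,
$$E_i\le10\iota\Big(T\sum_h\gamma_{i,h}^2\Big)^{1/2}\le C\iota^3\tau\sqrt{T(T+E_i)} .$$
Since $\iota^3\tau\le1$, this first gives $E_i\le CT$, and then $E_i\le C\iota^3T\tau$. As $1/K\le\tau$, the gap is at most $C\iota^3T\tau$. If $\tau>\iota^{-3}$, the same bound holds because every gap is at most $T$.

Let $t_\kappa=1$ if $2^\kappa\ge N_0$, and $t_\kappa=T$ otherwise. There are at most $K$ updates. So with probability at least $1-\delta$, for every $\kappa$, the policy of epoch $\kappa+1$ has gap at most
$$C\iota^3T\sqrt{Bt_\kappa/2^\kappa}.$$
This is trivially true when $N=0$. Multiply by $2^{\kappa+1}$, sum over $2^\kappa\le K$, and add $T$ for epoch $0$. ∎

### B.2 Proof of Theorem 5.2

Player 1 has actions $\pm1$. The other players have zero rewards and no influence. The two actions will have the same nominal transition but different robust values, and only rarely visited states will reveal which is better.

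**Construction.** Set
$$T_0=\lfloor L/32\rfloor,\quad p=\frac{10}D,\quad q=\min\Big\{\frac14,\frac1{pL}\Big\},\quad \Delta=\min\Big\{\frac\sigma2,\sqrt{\frac q{64pK}}\Big\},\quad g=d-1 .$$
The states are:

- $x_j$ for $j\le d$, with feature $\mathbf 1_j$;
- $z_j$ for $j\le4$, with feature $(1-q)\mathbf 1_j+q\mathbf 1_g$;
- $o$, with feature $(\mathbf 1_1+\mathbf 1_2)/2$ under action $+1$ and $(\mathbf 1_3+\mathbf 1_4)/2$ under action $-1$.

For $h\le T_0$, let $\nu_h$ put mass $p$ on each of $z_1,\dots,z_4,x_5,\dots,x_{d-2}$. It puts the remaining mass, at least $1/2$, on $o$. For $h>T_0$, let $\nu_h$ be uniform on $x_1,\dots,x_{d-2}$. The initial law is $\frac14\delta_{x_g}+\frac14\delta_{x_d}+\frac12\nu_1$.

Let $\mu_{h,g}=\delta_{x_g}$ and $\mu_{h,d}=\delta_{x_d}$. For $j\le d-2$, let
$$\mu_{h,j}=\beta_{h,j}\delta_{x_g}+(1-\beta_{h,j})\nu_{h+1}.$$
For unknown $\theta\in\{\pm1\}^{T_0}$ and $h\le T_0$, set
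$$(\beta_{h,1},\dots,\beta_{h,4})=\big(2\sigma+\theta_h\Delta,\ \tfrac\sigma2-\theta_h\Delta,\ 2\sigma-\theta_h\Delta,\ \tfrac\sigma2+\theta_h\Delta\big).$$
All other $\beta_{h,j}$ are zero. The reward is $r_{1,h}=\phi_g\mathbb 1\{h>T_0\}$. The state $x_d$ has value zero, so Assumption 4.2 holds.

**Coverage.** Conditional on $s_h\notin\{x_g,x_d\}$, the state has law $\nu_h$. It then moves to $x_g$ with probability at most $4pq+3\sigma\le7/L$ if $h\le T_0$, and with probability zero afterwards. Hence $\Pr(s_h\notin\{x_g,x_d\})\ge3/8$ under every policy.

For $h\le T_0$, it follows that
$$u^\top\Sigma_h^\pi u\ge\frac{u_g^2+u_d^2}4+\frac{3p}8\Big[\sum_{j\le4}\big((1-q)u_j+qu_g\big)^2+\sum_{j=5}^{d-2}u_j^2\Big]\ge\frac p{10}\|u\|_2^2 .$$
The last step uses $((1-q)u_j+qu_g)^2\ge\frac9{32}u_j^2-\frac1{16}u_g^2$. For $h>T_0$, we have $\Sigma^\pi_h\succeq\frac3{8d}I$. In both cases $\Sigma_h^\pi\succeq I/D$.

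**Cost of a wrong action.** Let $V^\star,Q^\star$ be the optimal robust values. For $h\le T_0+1$,
$$W_h:=V_h^\star(x_g)=\sum_{t=T_0+1}^H(1-\sigma)^{t-h}\ge L/5,$$
because each of the first $\lfloor L/2\rfloor$ terms is at least $15/32$. From any state in the support of $\nu_h$, the nominal probability of reaching $x_g$ is at most $q+7T_0/L<1/2$. Iterating the last inequality in (3) gives $V^\star_h\le W_h/2$ on that support.

Fix $h\le T_0$ and put $u(t)=\nu_{h+1}(V^\star_{h+1}>t)$. Then $Q^\star_h(o,a)=F(a\theta_h\Delta)$, where
$$F(x)=\frac12\sum_{\beta\in\{2\sigma+x,\ \sigma/2-x\}}\int_0^{W_{h+1}}\big(\beta+(1-\beta)u(t)-\sigma\big)_+dt .$$
For $|x|\le\sigma/2$, the first integrand has slope $1-u(t)$ in $x$, and the second has slope at least $-(1-u(t))$. For $t\ge W_{h+1}/2$, we have $u(t)=0$ and the second integrand vanishes. Therefore
$$Q_h^\star(o,\theta_h)-Q^\star_h(o,-\theta_h)\ge\Delta W_{h+1}/2\ge\Delta L/10 .$$

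Let $P^\star$ attain the infima in the Bellman equation for $V^\star$. It is within $\sigma$ of $P$ at each step. Starting from $o$, under $P^\star$ and any policy,
$$\Pr(s_h=o)\ge\tfrac38-\sigma T_0\ge\tfrac13\qquad(h\le T_0).$$
The robust value of $\pi$ is at most its value under $P^\star$. The performance difference identity for $P^\star$ thus gives
$$V_1^\star(o)-V_1^\pi(o)\ge\frac{\Delta L}{30}\sum_{h\le T_0}\pi_h(-\theta_h\mid o).\tag{5}$$

**Information.** We use Assouad's argument. Among states reachable at step $h$, flipping $\theta_h$ changes the transition only at $z_1,\dots,z_4$. These are visited with probability at most $4p$. At each of them, the probability of moving to $x_g$ lies in $[q,1/2]$ and changes by at most $2\Delta$.

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. So the divergence between the two laws of $K$ episodes is at most $32Kp\Delta^2/q\le1/2$. By Pinsker's inequality, for uniform $\theta$,
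$$\mathbb E[\pi^k_h(-\theta_h\mid o)\mid s_1^k=o]\ge1/4 .$$
Also $\Pr(s_1^k=o)\ge1/4$, and every term of player 1's regret is nonnegative. By (5), the expected regret, averaged over $\theta$, is at least $KT_0L\Delta/480$. Since $T_0\ge L/64$ and $q/p\ge B/(100L^2)$, the first claim follows.

**Without Assumption 4.2.** Concatenate $\lfloor H/\lfloor L\rfloor\rfloor$ copies of horizon $\lfloor L\rfloor$, with independent parameters $\theta$. At the last step of each copy, and at any leftover steps, let every factor equal the initial law. Leftover rewards are zero.

Coverage is preserved. Within a copy, the values change only by constants independent of the state, so the action gaps are unchanged. Under $P^\star$, each later copy starts at $o$ with probability at least $1/4-\sigma\ge1/5$. Every copy therefore contributes at least one fifth of the bound (5), and there are at least $H/(2L)$ copies. ∎

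## Appendix C. Proof of technical lemmas

### C.1 Proof of Lemma B.1

We drop the index $i$. First suppose Assumption 4.2 holds. A best response is attained by a Markov policy, so both $V^\pi$ and $V^{\star,\pi_{-i}}$ have infimum zero. By (2), their recursions use $\rho_\sigma$. By (3), $\sup V_h\le1+(1-\sigma)\sup V_{h+1}$, so all values lie in $[0,L]\subseteq[0,T]$.

Backward induction, using monotonicity, (3) and the stage CCE inequality, gives
$$V_h^\pi\ge\hat V_h-\sum_{t=h}^T\varepsilon_t,\qquad V_h^{\star,\pi_{-i}}\le\hat V_h+\sum_{t=h}^T\varepsilon_t+(1-\sigma)^{T+1-h}L\,\mathbb 1\{T<H\}.$$
If $T<H$, then $\sigma\ge1/L$ and $(1-\sigma)^TL\le1/K$. This proves the gap bound.

Without Assumption 4.2, we have $T=H$ and $\inf f_{h+1}=0$. By (2), the robust backup of $f_{h+1}+\sum_{t>h}c_t$ through factor $j$ is $\rho_\sigma(\mu_{h,j},f_{h+1})+\sum_{t>h}c_t$. The same induction applies to $\hat V_h+\sum_{t>h}c_t$, and the added constant cancels in the gap.

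In both cases, (3) and $\sigma\|f_{h+1}\|_\infty\le2$ give
$$|f_h-\mathbb E_{\pi_h}P_hf_{h+1}|\le3+\varepsilon_h+c_h .$$
Moreover, $0\le\sup f_h\le1+\varepsilon_h+\sup f_{h+1}-c_h$. Summing over $h$ yields $\sum_hc_h\le T+E$, which proves the drift bound. ∎

### C.2 Proof of Lemma B.2

It suffices to show that, with probability at least $1-\delta/(2K)$,
$$|\hat\nu_{i,h,j}(\alpha)-\mu_{h,j}[f_{i,h+1}]_\alpha|\le6\iota\gamma_{i,h}\quad\text{for all }i,h,j\text{ and }\alpha\in G.\tag{6}$$
Indeed, all $|\zeta_{i,h,j}|\le\iota$ except with probability $\delta/(8K)$. The soft maximum adds at most $\tau\log|G|\le\tau\iota$. The grid and the rounding each cost at most $1/N\le\tau$. Clipping cannot increase the error, because the target lies in $[0,\ell_{i,h}]$: it is zero for $h=T$, and at most $(1-\sigma_i)(\ell_{i,h+1}+1)\le\ell_{i,h}$ otherwise.

**Step 1: linearization.** Let $M_h=\Sigma_h^{-1/2}(\Lambda_h/N)\Sigma_h^{-1/2}$. By (4) and Lemma D.1, the event
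$$\mathcal G=\{\|M_h-I\|\le\sqrt{3D\iota/N}\text{ for all }h\le T\}$$
fails with probability at most $\delta/(8K)$. Note that $\sqrt{3D\iota/N}\le1/2$.

For an episode $Z$, define
$$\xi_{i,h,j,\alpha}(Z)=\frac1N\mathbf 1_j^\top\Sigma_h^{-1}\phi_h\Big([f_{i,h+1}]_\alpha(s_{h+1})-P_h[f_{i,h+1}]_\alpha(s_h,a_h)\Big).$$
Let $S_{i,h,j,\alpha}=\sum_k\xi_{i,h,j,\alpha}(Z_k)$, and let $S_{i,h,\alpha}\in\mathbb R^d$ collect these sums over $j$.

On $\mathcal G$, the regression error equals $\Sigma_h^{-1/2}M_h^{-1}\Sigma_h^{1/2}S_{i,h,\alpha}$. We have $\|\Sigma_h^{-1/2}\mathbf 1_j\|_2\le\sqrt D$ by coverage, and $\|\Sigma_h^{1/2}x\|_2\le\|x\|_\infty$ because features lie in the simplex. Hence
$$\big\|\hat\nu_{i,h}(\alpha)-\mu_h[f_{i,h+1}]_\alpha-S_{i,h,\alpha}\big\|_\infty\le4D\sqrt{\iota/N}\,\|S_{i,h,\alpha}\|_\infty .\tag{7}$$

For a fixed function $f_{i,h+1}$, each $\xi$ has mean zero and variance at most $\gamma_{i,h}^2/N$, since truncation does not increase variance. By (4),
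$$|\xi|\le b:=2DL/N,\qquad b/\tau=2\sqrt{\max\{D,L\}/N}\le1 .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp(\pm\xi_{i,h,j,\alpha}/\gamma_{i,h})\le1+1/N.\tag{8}$$

Let $\mathcal E_h$ be the event that $|S_{i,h,j,\alpha}|\le3\iota\gamma_{i,h}$ for all $i,j,\alpha$. The union bounds below range over at most $3ndTHK\le3e^{2\iota}/256$ tuples $(i,h,j,\alpha)$.

**Step 2: separate blocks.** Here $f_{i,h+1}$ is independent of block $h$. If $D\le L$, then (8) and Markov's inequality bound the failure probability of each tuple by $2e^{1-3\iota}$. Also $N\ge16\iota D^2$, so (7) gives (6).

If $D>L$, condition on the state-action pairs at step $h$. When $M_h\succeq I/2$, the squared regression weights for coordinate $j$ sum to $[\Lambda_h^{-1}]_{jj}\le2D/N$. Since now $\tau^2=DL^2/N$, Hoeffding's inequality bounds the probability of an error above $6\iota\tau$ by $2e^{-9\iota^2}$. This gives (6) again.

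**Step 3: shared data, idealized procedure.** Now let $N\ge N_0$ and $m=ndT$. Consider the procedure that uses $\mu_h[f_{i,h+1}]_\alpha+S_{i,h,\alpha}$ in place of $\hat\nu_{i,h}(\alpha)$.

Fix $h$, and let $y$ collect all $y_{i,t,j}$ with $t>h$. The vector $y$ determines every $f_{i,t}$ with $t>h$, and hence $\gamma_{i,h}$. For a fixed value of $y$, let $\xi^y(Z)$ collect the residuals $\xi_{i,t,j,\alpha}(Z)$ with $t>h$. By the chain rule, the density of $y$ given the data has the form
$$\exp\mathcal L_y\Big(\sum_k\xi^y(Z_k)\Big),$$
where $\mathcal L_y$ is a sum of at most $m$ logistic log-densities composed with soft maxima.

The standard logistic log-density has first and second derivatives bounded by $1$. Along a direction $x$, the soft maximum has first and second derivatives bounded by $\|x\|_\infty$ and $\|x\|_\infty^2/\tau$. Those of $\mathcal L_y$ are therefore bounded by $m\|x\|_\infty/\tau$ and $2m\|x\|_\infty^2/\tau^2$.

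Put $\vartheta=mb/\tau\le1/4$. For any $z$, let $F(x)=\exp\mathcal L_y(z+x)$. Taylor's theorem gives
$$F(x)=F(0)\big(1+\nabla\mathcal L_y(z)^\top x+R(x)\big),\qquad|R(x)|\le2\vartheta^2\quad\text{for }\|x\|_\infty\le b.$$

Keep $y$ fixed. Let $X=\pm\xi_{i,h,j,\alpha}/\gamma_{i,h}$ and $W=e^X/\mathbb Ee^X$. Then $\mathbb EW=1$ and $|W-1|\le4b/\tau$. The variable $W$ depends only on the trajectory up to $s_{h+1}$, and $\xi^y$ has conditional mean zero given that part. Thus
$$\mathbb E[W\xi^y]=\mathbb E[\xi^y]=0 .$$
The linear terms vanish, so
$$\mathbb E[(W-1)F(\xi^y)]\le8\vartheta^2(b/\tau)F(0),\qquad\mathbb EF(\xi^y)\ge F(0)/2 .$$
By the choice of $N_0$,
$$\mathbb E[WF(\xi^y)]\le\big(1+16m^2(b/\tau)^3\big)\mathbb EF(\xi^y)\le(1+1/N)\,\mathbb EF(\xi^y).$$

Apply this to one episode at a time, conditioning on the others. Combined with (8), it yields, for every fixed $y$,
$$\mathbb E\Big[e^{\sum_kX(Z_k)}\,e^{\mathcal L_y(\sum_k\xi^y(Z_k))}\Big]\le e^2\,\mathbb E\Big[e^{\mathcal L_y(\sum_k\xi^y(Z_k))}\Big].$$
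The expectation on the right is the marginal density of $y$. Integrating over $y$ gives $\mathbb E_{\rm ideal}\exp(\pm S_{i,h,j,\alpha}/\gamma_{i,h})\le e^2$. Each tuple therefore violates $\mathcal E_h$ with probability at most $2e^{2-3\iota}$.

**Step 4: the actual procedure.** View $\mathcal G$ and the events $\mathcal E_t$, $t\ge h$, as sets of pairs (data, $y$). On $\mathcal G\cap\bigcap_{t>h}\mathcal E_t$, inequality (7) shows that the inputs to the soft maxima at steps $t>h$ differ between the two procedures by at most
$$4D\sqrt{\iota/N}\cdot3\iota L\sqrt{2D/N}\le17\iota^{3/2}D\sqrt{L/N}\,\tau\le\tau/m .$$
On this set, the two conditional densities of $y$ differ by a factor of at most $e$. Hence
$$\Pr\Big(\mathcal G\cap\bigcap_{t>h}\mathcal E_t\cap\mathcal E_h^c\Big)\le e\Pr{}_{\rm ideal}(\mathcal E_h^c).$$
The right-hand sides sum over $h$ to at most $e^{-\iota}\le\delta/(16K)$. On $\mathcal G\cap\bigcap_h\mathcal E_h$, inequality (7) gives (6). ∎

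### C.3 Proof of Lemma B.3

Let $M=2L\le A$, and let $\delta_h$ be the $h$th term of $\mathrm{drift}_\pi(f)$. Realize each transition by drawing a latent index $J_h\sim\phi_h$ and then $s_{h+1}\sim\mu_{h,J_h}$. Write $\mathbb E'$ for expectation under $\pi'$, and put $w_h(j)=\mu_{h,j}f_{h+1}$. Fix vectors $v_h$ with $\mathbb E'(\phi_h^\top v_h)^2\le1$. We split
$$\mathrm{Var}_{P_h(\cdot|s,a)}f_{h+1}=\sum_j\phi_j\mathrm{Var}_{\mu_{h,j}}f_{h+1}+\mathrm{Var}_{J\sim\phi}\,w_h(J).\tag{9}$$

**Step 1: variance within factors.** By (4), every index has probability at least $1/D$ under $\pi$. The first term of (9) therefore contributes at most
$$\sum_h\max_j\mathrm{Var}_{\mu_{h,j}}f_{h+1}\le D\sum_h\mathbb E_\pi\mathrm{Var}\big(f_{h+1}(s_{h+1})\mid s_h\big)\le D(M^2+2MA).$$
The last step telescopes the inequality $\mathrm{Var}(f_{h+1}\mid s_h)\le\mathbb E_\pi[f_{h+1}^2\mid s_h]-f_h(s_h)^2+2M\delta_h$.

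For the second term, we apply coverage to controllers that switch between $\pi'$ and $\pi$. These controllers appear only in the analysis.

**Step 2: switching controllers.** Fix $\epsilon\in(0,M]$. Let $k_0=\lceil\log_2(2D)\rceil$ and $r_k=\epsilon(1+k/(k_0+1))$. For each $z\in\epsilon\mathbb Z\cap[0,M]$ and $0\le k\le k_0$, define a controller $b=(z,k)$ as follows.

- It starts *on*. It plays $\pi'$ while on and $\pi$ while off.
- After step $h$, it is set to on if $|w_h(J_h)-z|\le r_k$, and to off if $|w_h(J_h)-z|\ge r_{k+1}$. Otherwise it keeps its mode.

By induction on $h$, the Markov policy $\Pr^b(a_h=\cdot\mid s_h)$ has the same state-action marginals as $b$. So Assumption 4.1 and (4) apply to $b$.

Let $q_h^b$ be the probability of a switch after step $h$, and put $U_h=|w_h(J_h)-z|$. If $b$ is off at step $h$, the conditional mean of $w_h(J_h)$, given the history through $J_{h-1}$, is within $\delta_h$ of $w_{h-1}(J_{h-1})$. By Jensen's inequality, the increments $U_h-U_{h-1}$ over off steps have expected sum at least $-A$.

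Each completed off period contributes at most $-\epsilon/(k_0+1)$ to this sum, and a final unfinished period contributes at most $M$. The expected number of switches to on is thus at most $2(k_0+1)A/\epsilon$. Since switches alternate,
$$\sum_hq_h^b\le5(k_0+1)A/\epsilon.\tag{10}$$

**Step 3: the densities vary slowly.** Let $g_0^b=1$, with a dummy index $J_0$, and define
$$g_h^b(j)=\frac{\Pr^b(J_h=j,\ \text{on after step }h)}{\Pr'(J_h=j)}\in[0,D].$$
By (4) and the switching rule,
$$g^b_h(j)\ge1/D\ \text{ if }|w_h(j)-z|\le r_k,\qquad g_h^b(j)=0\ \text{ if }|w_h(j)-z|\ge r_{k+1}.\tag{11}$$
Restricted to the event that $b$ is on at step $h$, the law of $(J_{h-1},s_h,a_h,J_h)$ has density $g^b_{h-1}(J_{h-1})$ with respect to its law under $\pi'$.

Abbreviate $Y_h=g_h^b(J_h)$ and $\tilde Y_h=\mathbb E'[Y_{h-1}\mid J_h]$. These are the densities just after and just before the mode update, so $\mathbb E'|Y_h-\tilde Y_h|\le q_h^b$.

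Let $\psi(x)=x\log x$. The inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$ gives
$$\mathbb E'\Big(\sqrt{Y_{h-1}}-\sqrt{\tilde Y_h}\Big)^2\le\mathbb E'\psi(Y_{h-1})-\mathbb E'\psi(\tilde Y_h).$$
For $x,x'\in[0,D]$, we also have
$$\psi(x')-\psi(x)\le\log(eDT)\,|x'-x|+1/T .$$
For $x'\ge x$, this follows from $\psi'\le\log(eD)$. For $x'<x$, convexity gives $\psi(x')-\psi(x)\le-\psi(x-x')\le(x-x')\log T+1/T$.

Now telescope, using $\psi(Y_0)=0$ and $\psi\ge-1$:
$$\sum_h\mathbb E'\Big(\sqrt{Y_{h-1}}-\sqrt{\tilde Y_h}\Big)^2\le2+\log(eDT)\sum_hq_h^b .$$
Moreover, $\mathbb E'\big(\sqrt{Y_h}-\sqrt{\tilde Y_h}\big)^2\le q_h^b$.

Let $\mathbf x_h(j)=\big(\sqrt{g_h^b(j)}\big)_b$, a vector indexed by the controllers, and set
$$\eta_h=\mathbb E'\|\mathbf x_{h-1}(J_{h-1})-\mathbf x_h(J_h)\|_\infty^2+\sum_bq_h^b .$$
There are at most $C\iota M/\epsilon$ controllers. Summing the preceding bounds over them and using (10), we get
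$$\sum_h\eta_h\le C\iota^3MA/\epsilon^2.\tag{12}$$

**Step 4: the densities dominate $v_h$.** Fix $h$ and drop it from the notation. Write $\mathbf X=\mathbf x_{h-1}(J_{h-1})$, $\mathbf x_j=\mathbf x_h(j)$ and $\Gamma_j=\|\mathbf x_j\|_\infty$. By (11), $\Gamma_j>0$. We claim that
$$D\eta\le1/152\quad\Longrightarrow\quad v_j^2\le16D\,\Gamma_j^2\ \text{ for all }j.\tag{13}$$

Let $R=\max_j|v_j|/\Gamma_j$, attained at $j^\star$. Choose a center $z$ within $\epsilon$ of $w(j^\star)$. By (11), all the numbers $x^{(z,k)}_{j^\star}$ lie in $[D^{-1/2},D^{1/2}]$. Since $2^{k_0}>D$, some $k<k_0$ satisfies $x_{j^\star}^{(z,k)}\ge\frac12x^{(z,k+1)}_{j^\star}$.

Put $b'=(z,k)$ and $b=(z,k+1)$. With the convention $0/0=0$, define
$$u_j=\frac{v_j}{\Gamma_j}\cdot\frac{\min\{x^b_j,x^{b'}_j\}}{x^b_j},\qquad\Phi(\mathbf x)=\frac{\min\{x^b,x^{b'}\}}{\|\mathbf x\|_\infty}\in[0,1].$$
Then $R/2\le\|u\|_\infty\le R$ and $x_j^bu_j=v_j\Phi(\mathbf x_j)$. We bound $\mathbb E^b(\phi^\top u)^2$ separately in the two modes.

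*Off mode.* If $u_j\ne0$, then $x^{b'}_j>0$, so $|w(j)-z|<r_{k+1}$. Drawing such an index sets $b$ to on. By Jensen's inequality,
$$\mathbb E^b[(\phi^\top u)^2;\text{off at step }h]\le\mathbb E^b[u_{J_h}^2;\text{off at step }h]\le R^2q^b\le R^2\eta .$$

*On mode.* The numerator and denominator of $\Phi$ are $1$-Lipschitz, and $\Phi\le1$. Hence $\Gamma_j|\Phi(\mathbf x_j)-\Phi(\mathbf X)|\le2\|\mathbf X-\mathbf x_j\|_\infty$. It follows that
$$|X^bu_j-\Phi(\mathbf X)v_j|\le|X^b-x_j^b|\,|u_j|+|v_j|\,|\Phi(\mathbf x_j)-\Phi(\mathbf X)|\le3R\|\mathbf X-\mathbf x_j\|_\infty .$$
Average over $j\sim\phi$, square, and use $\mathbb E'(\phi^\top v)^2\le1$. This gives
$$\mathbb E^b[(\phi^\top u)^2;\text{on at step }h]=\mathbb E'(X^b\phi^\top u)^2\le2+18R^2\eta .$$

Coverage for $b$ now yields $R^2/4\le D(2+19R^2\eta)$. If $D\eta\le1/152$, then $R^2\le16D$, which proves (13).

**Step 5: variance between factors.** Given $\phi$, let $J,J'$ be independent draws from $\phi$, and put $\Pi_\phi(t)=\Pr(|w(J)-w(J')|\ge t\mid\phi)$. We show that
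$$\mathbb E'\big[(\phi^\top v)^2\,\Pi_\phi(8\epsilon)\big]\le152D\eta.\tag{14}$$
The left side is at most $1$, so we may assume $D\eta\le1/152$.

We have $(\phi^\top v)^2\le\sum_j\phi_jv_j^2$. For every $j$, the triangle inequality gives $\Pi_\phi(8\epsilon)\le2\Pr(|w(j)-w(J')|\ge4\epsilon\mid\phi)$. By (13), the left side of (14) is therefore at most
$$32D\,\mathbb E'\big[\Gamma_J^2\,\mathbb 1\{|w(J)-w(J')|\ge4\epsilon\}\big].$$
All radii are at most $2\epsilon$. So on the indicated event, (11) shows that $\mathbf x_J$ and $\mathbf x_{J'}$ have disjoint supports, and thus $\Gamma_J\le\|\mathbf x_J-\mathbf x_{J'}\|_\infty$. Comparing both vectors with $\mathbf X$ gives $\mathbb E'\|\mathbf x_J-\mathbf x_{J'}\|_\infty^2\le4\eta$. This proves (14).

Finally, $\mathrm{Var}_{J\sim\phi}\,w(J)=\int_0^Mt\,\Pi_\phi(t)\,dt$. Use $\Pi_\phi\le1$ for $t\le1$, and use (12) and (14) with $\epsilon=t/8$ for $t>1$. Then
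$$\sum_h\mathbb E'\big[(\phi_h^\top v_h)^2\,\mathrm{Var}_{J\sim\phi_h}w_h(J)\big]\le\frac T2+\int_1^M\frac{C\iota^3DMA}{t}\,dt\le C\iota^4DMA .$$
Adding the bound of Step 1 and taking the supremum over $(v_h)$ completes the proof. ∎

## Appendix D. Auxiliary results

**Lemma D.1 (Matrix Chernoff bound; from Tropp 2012, Theorem 1.1).** Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite $d\times d$ matrices with $\mathbb EX_k=I$ and $\|X_k\|\le D$. For $0<\epsilon\le1$,
$$\Pr\Big(\Big\|\frac1N\sum_kX_k-I\Big\|>\epsilon\Big)\le2d\exp\Big(-\frac{N\epsilon^2}{3D}\Big).$$
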